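# Surrogate Losses and Operator Monotonicity, with Lower Bounds for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charles and Rush showed that if the iterates of a client's gradient step are conservative, then $k$ local steps on a smooth convex loss yield the gradient of a convex surrogate that keeps the minimizers. Under strong convexity, the contraction factor is exponentially small in $k$. We ask how much of this extends to *all* smooth convex losses if the client optimizer may be redesigned. We allow any stateless, translation-equivariant client whose update is continuous in the loss.

Suppose the update on quadratics is prescribed by a continuous function $P$ of the Hessian, with $P(0)=0$. An extension with such surrogates exists in every dimension if and only if $P$ is operator monotone. Equivalently, $P$ must come from a mixture of proximal steps, some possibly with negative step size. This excludes local gradient descent for every $k\ge2$.

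We then consider randomized clients with updates of bounded second moment and a fixed budget of first-order queries, in sufficiently high dimension. Exact surrogates permit no better contraction on quadratics than one gradient step. At condition number $\kappa$, a contraction factor $0<\rho\le 1-8/\kappa$ and a sufficiently small surrogate error $\varepsilon$ cost $\Theta\big(\sqrt{\kappa(1-\rho)/\rho}\,\log(1/\varepsilon)\big)$ queries.

## 1. Introduction

A client in federated learning receives a model $x$, works on its loss $f$, and returns a model $x-U_f(x)$. We are interested in the procedures for which the vector field $U_f$ is the gradient of a reasonable surrogate for $f$, whichever smooth convex loss the client holds. This requirement turns out to constrain even the behavior on quadratics, where the usual procedures all have surrogates.

**Notation.** Let $\mathcal F_n$ be the set of convex $\mathcal C^\infty$ functions $f:\mathbb R^n\to\mathbb R$ with $\nabla^2f\preceq I$ whose set of minimizers $X_f$ is nonempty. We write $f_j\to f$ if the functions and all their derivatives converge uniformly on compact sets. For symmetric $A$, let $q_A(x)=\frac12\langle x,Ax\rangle$, and abbreviate $U_{q_A}$ to $U_A$. Norms are Euclidean for vectors and spectral for matrices.

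**Definition 1.** A *client* is a map $u:\mathcal F_n\to\mathbb R^n$ such that $u(f_j)\to u(f)$ whenever $f_j\to f$ in $\mathcal F_n$ and $\operatorname{dist}(0,X_{f_j})$ is bounded. Its *update field* is $U_f(x):=u(f(x+\cdot))$.

Thus a client has no state and no preferred origin, but it may have unlimited access to $f$. For a randomized procedure, $u$ is the expected update.

**Definition 2.** A *surrogate* for $f$ is a $\mathcal C^1$ function $h$ such that
$$\langle\nabla h(x),x-x^*\rangle\ge0\qquad\text{for all }x\in\mathbb R^n,\ x^*\in X_f.\tag{1}$$
A client is *$\varepsilon$-universal* if every $f\in\mathcal F_n$ has a surrogate $h$ with $\|U_f(x)-\nabla h(x)\|\le\varepsilon$ whenever $\operatorname{dist}(x,X_f)\le1$. It is *universal* if it is $0$-universal.

Every convex $\mathcal C^1$ function that is minimized at all points of $X_f$ satisfies (1). Our constructions give surrogates of this kind, while our lower bounds use only (1). In particular, a client is universal if its update fields are conservative and never increase the distance to any minimizer.

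**Summary.** We study two questions.

**Question 1.** *How can a universal client act on quadratics?*

**Definition 3.** Let $P:[0,1]\to\mathbb R$ be continuous with $P(0)=0$. A client has *filter* $P$ if $U_A(x)=P(A)x$ for all $x$ and all $0\preceq A\preceq I$.

Theorem 8 shows that $P$ is the filter of a universal client in every dimension exactly when it is *operator monotone*. This means that $0\preceq A\preceq B\preceq I$ implies $P(A)\preceq P(B)$, for matrices of every size. Theorem 9 shows that local gradient descent with $k\ge2$ unit steps misses universality by an absolute constant, already in $\mathbb R^3$. No modification on non-quadratic losses that respects Definition 1 can repair this.

**Question 2.** *How much progress can a nearly universal client make with $k$ gradient evaluations?*

Here we do not assume that the client has a filter.

**Definition 4.** A client has *rate $\rho$ at condition number $\kappa$* if
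$$\operatorname{dist}(x-U_A(x),\ker A)\le\rho\operatorname{dist}(x,\ker A)$$
for all $\|x\|\le1$ and all symmetric $A$ with spectrum in $\{0\}\cup[1/\kappa,1]$.

It is a *$k$-query client* if $u(f)=\mathbb E\hat u$, where $\hat u$ is the output of a measurable randomized algorithm that evaluates $(f,\nabla f)$ at no more than $k$ adaptively chosen points, and $\mathbb E\|\hat u\|^2\le4$ whenever $\operatorname{dist}(0,X_f)\le1$.

The moment bound holds for any algorithm that does not move away from the nearest minimizer. Queries need not lie in the span of earlier gradients.

Let $\lambda=(\kappa-1)/(\kappa+1)$. Local gradient descent attains rate $\lambda^k$. In sufficiently high dimension, the best rate of a universal $k$-query client is $\lambda$, whatever $k$ is (Theorem 10). For $0<\rho\le1-8/\kappa$, small $\varepsilon$ and high dimension, Corollary 12 gives the number of queries an $\varepsilon$-universal client needs, up to absolute constants.

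## 2. Connections to Federated Learning

Suppose that $C$ clients hold losses $f_1,\dots,f_C$. The server receives $C^{-1}\sum_iU_{f_i}(x)$ and passes it to an optimizer as if it were a gradient (Reddi et al., 2021). In FedAvg (McMahan et al., 2017), run with full gradients,
$$U_f=I-(I-\gamma\nabla f)^k,$$
where the exponent denotes composition. If each $U_{f_i}$ is the gradient of a smooth convex function, then the guarantees of convex optimization apply to the server without change.

Charles and Konečný (2021) developed this view for quadratic losses. Charles and Rush (2021) extended it to losses for which the first $k$ iterates of $I-\gamma\nabla f$ are conservative. Under that hypothesis, and for suitable $\gamma$, they proved that $U_f=\nabla h$, where $h$ inherits convexity and critical points from $f$. If $f$ has condition number $\kappa$, the Hessian of $h$ has spectrum in $[1-\lambda^k,1+\lambda^k]$. Their hypothesis holds for quadratics, for separable losses, and for generalized linear models with orthogonal data. Our results show that it cannot be removed by changing the client optimizer while keeping both the surrogate and the exponential rate. They concern the surrogate, since the contraction alone does not require conservatism (Malinovskiy et al., 2020).

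It is classical that an exact proximal step has a surrogate, the envelope of Moreau (1965). Proximal clients appear in FedProx (Li et al., 2020) and in personalization (T. Dinh et al., 2020). Wang (2026) recently showed that gradient and proximal filters attain the same optimal trade-off between bias and conditioning on quadratics. That work passes to non-quadratic losses only for proximal updates, and it does not count local computation. Theorem 8 separates the two families of filters, and Section 5 supplies the cost.

Two other impossibility results are close in spirit. Baillon et al. (2012) showed that the cycles of periodic projections onto three or more convex sets admit no variational characterization. Boudou et al. (2026) showed that only affine aggregation rules preserve monotonicity for all convex losses. The first concerns one fixed algorithm and the second concerns the server. We know of no earlier characterization or query lower bound for surrogates that ranges over client procedures.

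## 3. Examples of Universal Clients

**One Gradient Step.** The field $\gamma\nabla f$ has surrogate $\gamma f$. With $\gamma=2\kappa/(\kappa+1)$, this is a universal $1$-query client of rate $\lambda$.

**Proximal Steps.** Fix $t>-1$. The map $I+t\nabla f$ is the gradient of a smooth $\min(1,1+t)$-strongly convex function, so it has a smooth inverse $y_t$. For $t>0$, this is the proximal map of $tf$. Define
$$Z_t(x):=(1+t)\nabla f(y_t(x)).$$
The Jacobian of $Z_t$ is $(1+t)H(I+tH)^{-1}$, where $H=\nabla^2f(y_t(x))$. It is symmetric with spectrum in $[0,1]$. Hence $Z_t$ is the $1$-Lipschitz gradient of a convex function, and it vanishes on $X_f$.

**Mixtures.** These fields can be averaged over $t$.

**Proposition 5.** *Let $\nu$ be a finite positive measure on $(-1,\infty)$. Then $U_f=\int Z_t\,d\nu(t)$ defines a client with filter*
$$P(a)=\int\frac{(1+t)a}{1+ta}\,d\nu(t).\tag{2}$$
*For every $f\in\mathcal F_n$, the field $U_f$ is the $P(1)$-Lipschitz gradient of a convex surrogate.*

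*Proof.* Fix $x^*\in X_f$ and normalize the potential of each $Z_t$ to vanish at $x^*$. These potentials lie between $0$ and $\frac12\|x-x^*\|^2$, and their integral is the required surrogate. The filter is read off from $y_t(x)=(I+tA)^{-1}x$.

The construction commutes with translations, so only continuity remains. Let $f_j\to f$, and let $y^{(j)}$ and $y$ be the corresponding values of $y_t(0)$. Strong convexity gives
$$\min(1,1+t)\,\|y^{(j)}-y\|\le|t|\,\|\nabla f_j(y)-\nabla f(y)\|\to0.$$
So $Z_t(0)$ converges for each $t$. Its norm is at most $\operatorname{dist}(0,X_{f_j})$, and dominated convergence applies. ∎

**Non-example: MAML.** The update of Finn et al. (2017) is the gradient of $x\mapsto f(x-\gamma\nabla f(x))$, so it is always conservative. Its filter is the cubic $a(1-\gamma a)^2$. By Section 4.1, it is not universal in high dimension for any $\gamma>0$.

## 4. Universality and the Loewner Order

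We will show that the order between two quadratic losses lifts to their surrogates. Two simple facts are used throughout.

First, (1) says that $h$ is nondecreasing along every ray leaving a point of $X_f$. So each such point minimizes $h$, and $h$ is constant on $X_f$. Second, let $h$ be as in Definition 2, and let $\Gamma$ be a rectifiable path from $x$ to $x'$ that stays within distance $1$ of $X_f$. Then
$$\Big|h(x')-h(x)-\int_\Gamma U_f\Big|\le\varepsilon\cdot\operatorname{length}(\Gamma).\tag{3}$$

We estimate the surrogate of $q_A$ by
$$H_A(x):=\int_0^1\langle U_A(tx),x\rangle\,dt.$$
To compare $H_A$ with $H_B$, we build a single loss that resembles $q_A$ and $q_B$ at two distant places along a ray of minimizers. The next lemma, proved in Appendix A.1, provides the transition.

**Lemma 6.** *There are nonnegative convex $\mathcal C^\infty$ functions $g_j$ on $\mathbb R^n\times\mathbb R$ with $\nabla^2g_j\preceq I$ and $g_j(0,s)=0$ for $s\le0$, such that, as functions of $(y,s)$,*
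$$g_j(y,s)\to\tfrac12\|y\|^2,\qquad g_j(y,s-j^3)\to0.$$

**Proposition 7.** *Suppose that a client is $\varepsilon$-universal, that $0\preceq A\preceq B\preceq I$, and that $B$ is singular. Then $H_A(x)\le H_B(x)+2\varepsilon$ for all $\|x\|\le1$.*

*Proof.* Let $e_0$ be a unit vector in $\ker B$, and let $D=(B-A)^{1/2}$. Then $Ae_0=De_0=0$. Define
$$F_j(x):=q_A(x)+g_j(Dx,\langle e_0,x\rangle).$$
This function is convex, and $\nabla^2F_j\preceq A+D^2+e_0e_0^\top\preceq I$. It is nonnegative and vanishes on the ray $\{-se_0:s\ge0\}$, so $F_j\in\mathcal F_n$. By Lemma 6,
$$F_j\to q_B,\qquad F_j(\cdot-j^3e_0)\to q_A.$$

Let $h_j$ be the surrogate for $F_j$ given by Definition 2. Apply (1) with $x^*=-se_0$, divide by $s$, and let $s\to\infty$. This gives $\langle\nabla h_j,e_0\rangle\ge0$ everywhere. Since $h_j$ is constant on the ray,
$$h_j(x-j^3e_0)-h_j(-j^3e_0)\le h_j(x)-h_j(0).$$
Applying (3) to both sides,
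$$\int_0^1\langle U_{F_j}(tx-j^3e_0),x\rangle\,dt\le\int_0^1\langle U_{F_j}(tx),x\rangle\,dt+2\varepsilon.$$

If $t_j\to t$ in $[0,1]$, then $F_j(t_jx+\cdot)\to q_B(tx+\cdot)$, and these losses have minimizers in the unit ball. Hence $U_{F_j}(t_jx)\to U_B(tx)$, so the right integrand converges uniformly in $t$. The same argument applies on the left, with limit $U_A(tx)$. Let $j\to\infty$. ∎

This answers Question 1.

**Theorem 8.** *Let $P:[0,1]\to\mathbb R$ be continuous with $P(0)=0$. The following are equivalent.*

1. *In every dimension, some universal client has filter $P$.*
2. *$P$ is operator monotone.*
3. *$P$ has the form (2) for a finite positive measure $\nu$ on $(-1,\infty)$.*
4. *In every dimension, there is a client with filter $P$ such that every $U_f$ is, on all of $\mathbb R^n$, the $P(1)$-Lipschitz gradient of a convex surrogate.*

*Proof.* Proposition 5 gives 3 ⇒ 4, and 4 ⇒ 1 is immediate. For 1 ⇒ 2, pad $A\preceq B$ with a zero row and column. Then apply Proposition 7 with $\varepsilon=0$ and $H_A(x)=\frac12\langle x,P(A)x\rangle$.

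For 2 ⇒ 3 we use the theorem of Löwner (1934); see Bhatia (1997, Chapter V). It states that a continuous operator monotone function $g$ on $[0,\infty)$ with $g(0)=0$ has the form
$$g(s)=\beta s+\int_{(0,\infty)}\frac{s}{s+\ell}\,d\mu(\ell)$$
for some $\beta\ge0$ and some positive measure $\mu$. It suffices to test monotonicity on real matrices, since Hermitian matrices embed in real symmetric ones of twice the size.

The map $s\mapsto s/(1+s)$ is operator monotone, so the theorem applies to $g(s)=P(s/(1+s))$. Since $g(s)\to P(1)$ as $s\to\infty$, we have $\beta=0$, and $\mu$ has mass $P(1)$. Substituting $s=a/(1-a)$ and $\ell=1/(1+t)$ gives (2). ∎

### 4.1 Local Gradient Descent Cannot Be Repaired

The integral (2) extends analytically to the upper half-plane, where its imaginary part is nonnegative. No polynomial of degree at least two has this property. So Theorem 8 excludes the FedAvg filter $1-(1-\gamma a)^k$ for all $\gamma>0$ and $k\ge2$. For $\gamma=1$, the failure has constant size and occurs in three dimensions.

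**Theorem 9.** *Let $n\ge3$ and $k\ge2$. If an $\varepsilon$-universal client has filter $1-(1-a)^k$, then $\varepsilon>1/400$.*

*Proof.* Let $v=(\sqrt{17/18},\sqrt{1/18})$, and define $2\times2$ matrices by
$$I-A=\operatorname{diag}\Big(1,\frac1{1+18/k}\Big),\qquad I-B=\frac{vv^\top}{1+1/k}.$$
Since $\langle v,(I-A)^{-1}v\rangle=1+1/k$, the Cauchy–Schwarz inequality gives $I-B\preceq I-A$. So $0\preceq A\preceq B\preceq I$. Pad $A$ and $B$ with zeros, and let $x$ be the second coordinate vector. By Proposition 7,
$$4\varepsilon\ge\langle x,(I-B)^kx\rangle-\langle x,(I-A)^kx\rangle=\frac{(1+1/k)^{-k}}{18}-(1+18/k)^{-k}\ge\frac1{18e}-\frac1{100}>\frac1{100}.\qquad∎$$

Quadratics satisfy the hypothesis of Charles and Rush. Theorem 9 therefore applies to every client that agrees with this version of FedAvg on the losses that their theory covers.

## 5. Contraction Rates with Finitely Many Queries

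We turn to Question 2. Throughout, $k\ge1$, all rates refer to a condition number $\kappa>1$, and $\alpha:=1/\kappa$.

**Theorem 10.** *Let $0\le\rho<(\kappa-1)/(\kappa+1)$. If $n$ is sufficiently large in terms of $k$, $\kappa$ and $\rho$, then no universal $k$-query client on $\mathbb R^n$ has rate $\rho$.*

One gradient step shows that this threshold is sharp. The next theorem measures the error needed to go beyond it.

**Theorem 11.** *Let $0<\rho\le1-8/\kappa$, and put*
$$\tau:=\frac{\kappa(1-\rho)}{\rho},\qquad\varepsilon_k:=\frac{\rho^3(1-\rho)}{1500}\exp\Big(-\frac{12k}{\sqrt\tau}\Big).$$

1. *If $n\ge3(k+1)^3/\varepsilon_k^2$, then every $\varepsilon$-universal $k$-query client of rate $\rho$ has $\varepsilon\ge\varepsilon_k$.*
2. *For every $n$ and $0<\varepsilon\le\rho(1-\rho)/2$, there is a deterministic $\varepsilon$-universal client of rate $\rho$, with convex surrogates, that is a $k$-query client for $k=\lceil4\sqrt{1+2\tau}\,\rceil\lceil\log_2(1/\varepsilon)\rceil$.*

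**Corollary 12.** *Let $0<\rho\le1-8/\kappa$ and $0<\varepsilon\le(\rho^3(1-\rho)/1500)^2$. For all sufficiently large $n$, the least $k$ for which an $\varepsilon$-universal $k$-query client of rate $\rho$ exists is*
$$\Theta\left(\sqrt{\frac{\kappa(1-\rho)}{\rho}}\,\log\frac1\varepsilon\right),$$
*with absolute constants.*

*Proof.* If $k<\frac1{24}\sqrt\tau\log(1/\varepsilon)$, then $\varepsilon_k>\varepsilon$, so part 1 gives the lower bound. Part 2 gives the upper bound, since $\tau\ge8$. ∎

The cost is polynomial in $1/\rho$, whereas local gradient descent needs only $O(\kappa\log(1/\rho))$ steps. In particular, the rate and the error cannot both decay exponentially in $k$. Let $\kappa\ge16$ and $k^2\ge2\kappa$, and take $\rho=\kappa/k^2$ in part 1. In high dimension, every $\varepsilon$-universal $k$-query client of rate at most $\kappa/k^2$ then has $\varepsilon=\Omega((\kappa/k^2)^3)$.

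### 5.1 The Lower Bounds

Let $R$ be a Haar-random orthogonal matrix, and define
$$\bar U_M(x):=\mathbb E\,R^\top U_{RMR^\top}(Rx),\qquad\bar H_M(x):=\mathbb E\,H_{RMR^\top}(Rx).$$
The first ingredient says that $\bar U_M(x)$ almost lies in a Krylov space. It is a version of a known principle, that adaptive matrix-vector queries reduce to block Krylov methods (Chewi et al., 2023). Appendix A.2 gives a self-contained proof.

**Lemma 13.** *Let $0\preceq M\preceq I$, and suppose that every eigenvalue of $M$ has multiplicity at least $m$. Let $\|x\|\le1$, and let $v$ be orthogonal to $Mx,\dots,M^kx$. Then every $k$-query client satisfies*
$$|\langle\bar U_M(x),v\rangle|\le\frac{3(k+1)}{\sqrt m}\|v\|.$$

So $\bar H_M(x)$ is almost unchanged when $x$ moves with the moments $\langle x,M^jx\rangle$, $1\le j\le k$, held fixed. By Proposition 7, it can barely decrease when $M$ increases. We will alternate these two moves to trade a long vector of curvature $\alpha$ for a short vector of larger curvature $b$.

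For $\alpha<b\le1$ and $\sigma>0$, put
$$w:=\frac{\alpha(b+\sigma)}{b(\alpha+\sigma)}\in\Big(\frac\alpha b,1\Big),\qquad\Lambda:=\frac{2(wb-\alpha)}{\sigma}\,e^{4k\sqrt\sigma}.\tag{4}$$
The second ingredient, proved in Appendix A.3, is a pair of matrices that makes the trade possible.

**Lemma 14.** *There are symmetric $k\times k$ matrices $0\preceq A\preceq B\preceq I$ and a vector $c$ with $\|c\|^2\le\Lambda$ such that*
$$\langle c,(B^j-A^j)c\rangle=wb^j-\alpha^j\qquad(1\le j\le k).$$

**Proposition 15.** *Let $\rho\ge0$, and suppose that $\Delta:=1-\rho-w(1+\rho)>0$. Put $N:=\lceil4\Lambda/\Delta\rceil$ and $\delta:=\Delta/(240N)$. If $n\ge3(k+1)^3/\delta^2$, then every $\varepsilon$-universal $k$-query client of rate $\rho$ has $\varepsilon\ge\delta$.*

*Proof.* **The matrices.** Let $m=\lceil(k+1)^2/\delta^2\rceil$. Split $\mathbb R^n$ orthogonally into two lines with unit vectors $e_\alpha$ and $e_b$, then $N+1$ blocks of dimension $k$, and a padding space. For $0\le i\le N$, let $M_i$ act as follows:

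- as $\alpha$ on $e_\alpha$ and as $b$ on $e_b$;
- as $B$ on blocks $1,\dots,i$ and as $A$ on the other blocks;
- on the padding, as $m$ copies of $\operatorname{diag}(0,\alpha,b)\oplus A\oplus B$, followed by zeros.

This requires $2+k(N+1)+m(2k+3)$ dimensions, which is at most $3(k+1)^3/\delta^2$ because $1/\delta\ge240N$. Every eigenvalue of every $M_i$ has multiplicity at least $m$. Let $e_0$ be a unit null vector in the padding. Then
$$M_-:=\alpha e_\alpha e_\alpha^\top\preceq M_0\preceq\dots\preceq M_N\preceq M_+:=I-e_0e_0^\top,$$
and all these matrices are singular. Proposition 7 applies to each rotation of each consecutive pair, so it also holds for $\bar H$.

**The path.** Let $c_i$ be the copy of $c$ in block $i$. For $t=i+s$, with $0\le i<N$ an integer and $s\in[0,1]$, set
$$x(t):=\frac{\sqrt{N-t}\,e_\alpha+\sqrt{wt}\,e_b+\sqrt{1-s}\,c_{i+1}+\sqrt s\,c_{i+2}}{\sqrt{2N}}.$$
This path is continuous. Since $\|c\|^2\le N\Delta/4\le N/4$, it stays in the unit ball. Its four coefficients are monotone on $[i,i+1]$, so its length there is at most $(2+2\|c\|)/\sqrt{2N}<3$.

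**One step.** Let $M=M_{i+1}$ and $t\in(i,i+1)$. For $1\le j\le k$,
$$2N\langle x(t),M^jx(t)\rangle=(N-t)\alpha^j+wtb^j+(1-s)\langle c,B^jc\rangle+s\langle c,A^jc\rangle.$$
By Lemma 14, this is constant in $t$. Hence $\dot x(t)$ is orthogonal to $Mx(t),\dots,M^kx(t)$, and Lemma 13 gives
$$\Big|\int_i^{i+1}\langle\bar U_M(x(t)),\dot x(t)\rangle\,dt\Big|\le9\delta.$$
Close this piece of the path with two segments to the origin. The resulting loop has length at most $5$. Apply (3) to each rotated loop and rotated quadratic, and average over $R$. We obtain
$$\bar H_M(x(i))\le\bar H_M(x(i+1))+5\varepsilon+9\delta.$$
Together with Proposition 7, this gives
$$\bar H_{M_i}(x(i))\le\bar H_{M_{i+1}}(x(i+1))+7\varepsilon+9\delta.$$
Sum over $i$, and use Proposition 7 once more at each end:
$$\bar H_{M_-}(x(0))\le\bar H_{M_+}(x(N))+4\varepsilon+N(7\varepsilon+9\delta).\tag{5}$$

**The two ends.** Let $M$ have spectrum in $\{0\}\cup[\alpha,1]$, let $\Pi$ be the orthogonal projection onto its range, and let $\|x\|\le1$. The surrogate of $q_M$ takes the same value at $0$ and at $x-\Pi x$. By (3), $H_M(x)$ is therefore within $2\varepsilon$ of
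$$\int_0^1\langle U_M(x-\Pi x+t\Pi x),\Pi x\rangle\,dt.$$
By the rate assumption, the integrand is within $\rho t\|\Pi x\|^2$ of $t\|\Pi x\|^2$. Applying this to the rotations of $M_-$ and $M_+$ yields
$$\bar H_{M_-}(x(0))\ge\frac{1-\rho}4-2\varepsilon,$$
$$\bar H_{M_+}(x(N))\le\frac{1+\rho}2\Big(\frac w2+\frac{\|c\|^2}{2N}\Big)+2\varepsilon\le\frac{w(1+\rho)}4+\frac\Delta8+2\varepsilon.$$
Substituting into (5) gives $30N\delta=\Delta/8\le N(15\varepsilon+9\delta)$. Hence $\varepsilon\ge\delta$. ∎

*Proof of Theorem 10.* The hypothesis says that $1-\rho>\alpha(1+\rho)$. Take $b=1$ in (4). Then $w\to\alpha$ as $\sigma\to\infty$, so $\Delta>0$ for large $\sigma$. Apply Proposition 15. ∎

*Proof of Theorem 11, part 1.* Take $\sigma=8/\tau$ and
$$b=2\alpha+\sigma=\frac{2\alpha(1+3\rho)}{1-\rho}\le1.$$
Write $E=e^{12k/\sqrt\tau}$. Then $wb=2\alpha$, and
$$w=\frac{1-\rho}{1+3\rho},\qquad\Delta=\frac{2\rho(1-\rho)}{1+3\rho}\ge\frac{\rho(1-\rho)}2,\qquad\Lambda\le\frac{1-\rho}{4\rho}E.$$
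It follows that $N\le3E/\rho^2$ and $\delta\ge\rho^3(1-\rho)/(1440E)\ge\varepsilon_k$. Apply Proposition 15. ∎

### 5.2 A Matching Client

*Proof of Theorem 11, part 2.* We use a standard inexact proximal step. Put $t=2\tau$. The point $y_t(x)$ minimizes
$$\phi(y)=tf(y)+\tfrac12\|y-x\|^2,$$
which is $1$-strongly convex with $(1+t)$-Lipschitz gradient. Comparing with the value of $\phi$ at a nearest minimizer of $f$ gives $\|x-y_t(x)\|\le\operatorname{dist}(x,X_f)$.

Started at $z$, Nesterov's method finds with $\ell$ gradient evaluations a point where $\phi$ exceeds its minimum by at most $2(1+t)\|z-y_t(x)\|^2/(\ell+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4). With $\ell=\lceil4\sqrt{1+t}\,\rceil$, strong convexity shows that this halves the distance to $y_t(x)$. Starting from $x$, perform $\lceil\log_2(1/\varepsilon)\rceil$ such runs in succession, and return the final point $\hat y$. Then
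$$\|\hat y-y_t(x)\|\le\varepsilon\operatorname{dist}(x,X_f).$$

The procedure is translation-equivariant and continuous in $f$, and its update has norm at most $2\operatorname{dist}(x,X_f)$. It is $\varepsilon$-universal because $x-y_t(x)=\frac t{1+t}Z_t(x)$ is the gradient of a convex surrogate. Finally, its rate is at most
$$\frac1{1+t\alpha}+\varepsilon=\frac\rho{2-\rho}+\varepsilon\le\rho.\qquad∎$$

### 5.3 Other Oracles and Budgets

The lower bounds use the query budget only on quadratics. There a Hessian-vector product is a difference of two gradients. They therefore also cover clients that use such products, with each counted as two queries.

The fixed budget in Theorem 10 is essential. Let $z_i$ be the point reached after $i$ runs in Section 5.2, and draw $J\ge1$ with $\Pr(J=j)=2^{-j}$. Then $z_2+2^J(z_{J+2}-z_{J+1})$ has mean $y_t(x)$ and lies within $\operatorname{dist}(x,X_f)$ of it. This gives a universal client with $O(\sqrt\tau)$ queries in expectation. The debiasing device is known; see Asi et al. (2021).

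## 6. Summary and Open Problems

A client that has surrogates for all smooth convex losses must respect the order between quadratics (Proposition 7). This identifies the admissible filters (Theorem 8) and rules out any repair of local gradient descent (Section 4.1). In high dimension and for small error, it also makes inexact proximal steps optimal up to constants, in the range of Corollary 12. Several questions remain.

### 6.1 The Geometric Perspective

In a fixed dimension $n$, our argument shows that the filter of a universal client is monotone on matrices of size $n-1$. Which filters are admissible in that dimension? We have also not classified universal clients on non-quadratic losses.

### 6.2 The Optimization Perspective

The losses in Proposition 7 have a ray of minimizers. Our bounds therefore do not cover clients that promise surrogates only under a fixed strong convexity constant. They also use continuity in the loss and translation equivariance, and Theorem 11 needs a dimension polynomial in $k/\varepsilon_k$. We do not know how far these requirements can be relaxed.

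## Appendix A. Detailed Proofs

### A.1 Proof of Lemma 6

Choose a smooth convex function $\psi_j\ge0$ on $(-\infty,2j)$ that vanishes on $(-\infty,j]$ and tends to infinity at $2j$. Define
$$\phi_j(y,r):=\frac{j^2\|y\|^2}{2(2j-r)}+\psi_j(r)\qquad(r<2j),$$
and put $\phi_j=+\infty$ elsewhere. The first term is the perspective of a convex quadratic, so $\phi_j$ is convex. It is closed because it tends to infinity at the boundary of its domain.

Let $g_j(z)=\min_{z'}\{\phi_j(z')+\frac12\|z-z'\|^2\}$ be its Moreau envelope. Then $g_j$ is convex and nonnegative, and $g_j(0,s)=0$ for $s\le0$. Its gradient $I-(I+\nabla\phi_j)^{-1}$ is $1$-Lipschitz, and it is smooth by the inverse function theorem.

Fix $s_0\in\{0,-j^3\}$, and put $\theta=j^{-2}$ and $a=(1+(2j-s_0)\theta)^{-1}$. Minimizing over the first variable gives
$$g_j(y,s_0+s)=\min_{r<2j-s_0}\Big\{\frac{a\|y\|^2}{2(1-a\theta r)}+\psi_j(s_0+r)+\frac12(s-r)^2\Big\}.$$
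Without the term $\psi_j$, the stationarity condition is
$$r-s+\frac{a^2\theta\|y\|^2}{2(1-a\theta r)^2}=0.$$
Let $(y,s,a)$ range over a bounded set. By the implicit function theorem, for small $\theta$ this equation has a solution $r$ that is smooth in $(y,s,a,\theta)$ and equals $s$ at $\theta=0$. For large $j$ we have $s_0+r<j$, so $\psi_j$ vanishes nearby. By convexity, this solution is the minimizer.

Hence $g_j(y,s_0+s)=G(y,s,a,\theta)$ for a smooth function $G$ that does not depend on $j$ and satisfies $G(y,s,a,0)=\frac a2\|y\|^2$. As $j\to\infty$, we have $\theta\to0$. Also, $a\to1$ if $s_0=0$, and $a\to0$ if $s_0=-j^3$. ∎

### A.2 Proof of Lemma 13

We may assume that $\|v\|=1$ and that exactly $k$ queries are made. The algorithm runs on the loss $y\mapsto q_M(x+R^\top y)$, and $\bar U_M(x)=\mathbb ER^\top\hat u$. Let $K_i=\operatorname{span}(Mx,\dots,M^ix)$, with $K_0=\{0\}$. Let $\xi_1,\dots,\xi_{k+1}$ be independent standard Gaussian vectors, and let $\Xi$ be the smallest $M$-invariant subspace containing them.

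**A coupling.** We couple $R$ with the $\xi_i$ so that $R^\top\hat u\in K_k+\Xi$. Fix the internal randomness of the algorithm, and reveal $R$ on a growing subspace $S$, initially $\{0\}$. At each stage, $R$ is conditionally uniform among the orthogonal maps that extend what has been revealed.

Write the $i$th query as $y_i=y'+y''$, with $y'\in RS$ and $y''\perp RS$. The vector $R^\top y'\in S$ is known. The vector $R^\top y''$ is uniform on the sphere of radius $\|y''\|$ in $S^\perp$, and we generate it by rescaling the projection of $\xi_i$ onto $S^\perp$. Add $R^\top y_i$ to $S$. Next, reveal $R$ on $M(x+R^\top y_i)$ and add this vector to $S$. This determines the value and gradient returned by the oracle.

By induction, $S\subseteq K_i+\Xi$ after $i$ queries. Treating $\hat u$ as one further, unanswered query gives
$$R^\top\hat u=z+\xi,\qquad z\in K_k,\quad\xi\in\Xi.$$

**The angle.** Let $X=K_k+\mathbb Rv$, and let $\theta=\|\Pi_X\Pi_\Xi\|$, where $\Pi$ denotes orthogonal projection. The space $\Xi$ is a direct sum of uniformly random subspaces of the eigenspaces of $M$, each of dimension at most $k+1$. So $\mathbb E\Pi_\Xi\preceq\frac{k+1}mI$, and
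$$\mathbb E\theta^2\le\operatorname{tr}(\Pi_X\,\mathbb E\Pi_\Xi)\le\frac{(k+1)^2}m.$$

Since $v\perp z$, we have $|\langle R^\top\hat u,v\rangle|=|\langle\xi,v\rangle|\le\theta\|\xi\|$. Projecting onto $X^\perp$ gives $\|\hat u\|^2\ge(1-\theta^2)\|\xi\|^2$. Therefore
$$|\langle R^\top\hat u,v\rangle|\le\sqrt2\,\theta\,\|\hat u\|$$
when $\theta^2\le1/2$, and this inequality is trivial otherwise. Take expectations, and use the Cauchy–Schwarz inequality with $\mathbb E\|\hat u\|^2\le4$. ∎

### A.3 Proof of Lemma 14

The use of interlacing nodes and squared polynomials to build ordered matrices goes back to Löwner (1934) and Sparr (1980). We choose Chebyshev nodes so that the norm of $c$ can be estimated.

**The matrices.** Put $d=2k-1$ and $z=\frac12+\frac14(\zeta+\zeta^{-1})$. Let $\nu_\pm$ be the image, under $\zeta\mapsto z$, of the uniform probability measure on the roots of $\zeta^d=\pm1$. Each has exactly $k$ atoms, all in $[0,1]$, and their supports are disjoint.

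Let $p(z)$ be a polynomial of degree at most $d$, and let $p_d$ be its coefficient of $z^d$. Let $p^{(0)}$ be its constant term as a Laurent polynomial in $\zeta$. Averaging over the roots gives
$$\int p\,d\nu_\pm=p^{(0)}\pm2\cdot4^{-d}p_d.\tag{6}$$
So $\nu_+$ and $\nu_-$ induce the same inner product on the $k$-dimensional space of real polynomials of degree less than $k$. This space is thereby identified with both $L^2(\nu_+)$ and $L^2(\nu_-)$.

Let $B$ be multiplication by $z$ in $L^2(\nu_+)$, and let $A$ be multiplication by $z$ in $L^2(\nu_-)$. Both are symmetric with spectrum in $[0,1]$. By (6), $\langle p,(B-A)p\rangle=4^{1-d}p_{k-1}^2\ge0$, where $p_{k-1}$ is the coefficient of $z^{k-1}$. Hence $A\preceq B$.

**The vector.** Let $\nu=\nu_+-\nu_-$ and
$$W(z):=\tfrac1{16}(\zeta-\zeta^{-1})(\zeta^d-\zeta^{-d}).$$
This is a polynomial in $z$ of degree $2k$, with leading coefficient $4^{d-1}$, whose zeros are the atoms of $\nu$. By (6), the function $\int(z-a)^{-1}d\nu(a)$ is asymptotic to $4^{1-d}z^{-2k}$ at infinity. Its poles are simple and lie at these atoms, so it equals $1/W(z)$.

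Next, by the definition (4) of $w$,
$$T(z):=\frac w{z-b}+\frac{1-w}z-\frac1{z-\alpha}=\frac{(wb-\alpha)(z+\sigma)}{z(z-\alpha)(z-b)}.$$
Let $r=(\sqrt\sigma+\sqrt{1+\sigma})^2\le e^{2\sqrt\sigma}$. The circle $|\zeta|=r$ maps to the ellipse
$$\mathcal E=\{z:|z|+|z-1|=1+2\sigma\}.$$
The function $WT$ has no finite zeros or poles outside $\mathcal E$, and it is asymptotic to a positive multiple of $z^{2k-2}$. It therefore has an analytic square root $\sum_{l<k}a_l\zeta^l$ on $|\zeta|>r$, with real coefficients. Define
$$c:=a_0+\sum_{l=1}^{k-1}a_l(\zeta^l+\zeta^{-l}).$$
This is a real polynomial in $z$ of degree $k-1$, and $c=\sqrt{WT}+O(1/z)$. Hence $c^2/W=T+O(z^{-k-2})$. For $1\le j\le k$, integration over a large circle gives
$$\langle c,(B^j-A^j)c\rangle=\int z^jc^2\,d\nu=\frac1{2\pi i}\oint\frac{z^jc^2}W\,dz=\frac1{2\pi i}\oint z^jT\,dz=wb^j-\alpha^j.$$

**The norm.** By (6), $\|c\|^2=a_0^2+2\sum_{l=1}^{k-1}a_l^2$. Apply Parseval's identity on circles whose radii decrease to $r>1$. Writing $\zeta=re^{i\varphi}$, we get
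$$\|c\|^2\le\frac1\pi\int_0^{2\pi}|WT|\,d\varphi\le\frac{r^d}{2\pi}\oint_{\mathcal E}|T|\,|dz|.\tag{7}$$
The second inequality uses $|dz|=\frac14|\zeta-\zeta^{-1}|\,d\varphi$ and $|\zeta^d-\zeta^{-d}|\le2r^d$.

For each $a\in[0,1]$, the ellipse encloses the disc of radius $\sigma$ about $a$. Taking $a=0$ shows that $|z+\sigma|\le2|z|$ on $\mathcal E$. Moreover, every tangent line of $\mathcal E$ is at distance at least $\sigma$ from $a$. So $d\arg(z-a)\ge\sigma|dz|/|z-a|^2$ along $\mathcal E$, and
$$\oint_{\mathcal E}\frac{|dz|}{|z-a|^2}\le\frac{2\pi}\sigma.$$
By the Cauchy–Schwarz inequality,
$$\oint_{\mathcal E}|T|\,|dz|\le2(wb-\alpha)\oint_{\mathcal E}\frac{|dz|}{|z-\alpha|\,|z-b|}\le\frac{4\pi(wb-\alpha)}\sigma.$$
Substituting into (7) and using $r^d\le e^{4k\sqrt\sigma}$ gives $\|c\|^2\le\Lambda$. ∎
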